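# SECOND ORDER BOOTSTRAP CONFIDENCE BOUNDS FOR SMOOTH STATISTICS OF EXPONENTIALLY β-MIXING SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Studentized smooth functions of the mean of $N$ stationary observations in a Banach space of type 2. We assume exponential absolute regularity, moments of all orders and a positive asymptotic variance. No condition of Cramér or Markov type is imposed. For suitable lag windows and block lengths, and outside a shrinking neighborhood of the origin, the one-term Edgeworth expansion and the moving block bootstrap approximate the distribution function with error $\mathcal O(N^{-2/3+\varepsilon})$. In $\mathbf R^d$ with nonsingular asymptotic covariance the error is $\mathcal O(N^{-3/4+\varepsilon})$. One-sided bootstrap confidence bounds of any level other than $1/2$ have the same accuracy. The results apply to Studentized means, to linear combinations of order statistics with smooth weights and to a class of von Mises statistics.

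*Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 62G09.

*Key words and phrases.* Absolute regularity, block bootstrap, Edgeworth expansion, Studentized statistics, functions of sample means, linear combinations of order statistics.

## 1. Introduction and results

Let $X_j$, $j\in\mathbf Z$, be a strictly stationary sequence with mean $\mu$ in a real separable Banach space $\mathcal B$ of type 2, such as $\mathbf R^d$, a Hilbert space or $L^p$ with $2\le p<\infty$. Write $\beta(k)$ for the total variation distance between the joint law of $(X_j)_{j\le0}$ and $(X_j)_{j\ge k}$ and the product of their laws. We assume that, for some $K\ge1$ and $\beta>0$,

$$\beta(k)\le Ke^{-\beta k}\quad(k\ge1),\qquad \rho_p=\mathbf E\|X_0-\mu\|^p<\infty\quad(p\ge1).\tag{1.1}$$

Under this mixing condition, and with few moments, Bentkus, Götze and Tikhomirov (1997) proved that a large class of statistics is normal up to an error of order $N^{-1/2}$ times a power of $\log N$. Our purpose is to pass below $N^{-1/2}$, and to obtain confidence bounds of that higher accuracy, without any further structural assumption on the sequence.

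Let $H:\mathcal B\to\mathbf R$ be Fréchet differentiable, and twice differentiable in the ball of radius $1/K$ about $\mu$. Assume that in this ball

$$\|H'\|,\ \|H''\|,\ \operatorname{Lip}(H'')\le K,\qquad\text{and that}\quad \sigma^2=\sum_{j}\operatorname{cov}\big(H'(\mu)X_0,H'(\mu)X_j\big)\ge1/K.\tag{1.2}$$

For a natural $m$ and some $\tau\ge1$, let the weights $w_h=w_{-h}\in[0,1]$ satisfy

$$w_h=0\quad\text{for }|h|>m,\qquad 1-w_h\le K(|h|/m)^\tau\quad\text{for all }h.\tag{1.3}$$

The rectangular window admits every $\tau$, and the Parzen window admits $\tau=2$. With $\overline X=N^{-1}(X_1+\dots+X_N)$ and $\hat g_j=H'(\overline X)(X_j-\overline X)$, put

$$T=\frac{\sqrt N\,(H(\overline X)-H(\mu))}{s},\qquad s^2=\frac1N\sum_{j,k=1}^Nw_{j-k}\,\hat g_j\hat g_k .$$

Such ratios are set equal to zero if the variance estimate is not positive.

Denote $g=H'(\mu)/\sigma$, $G=H''(\mu)/\sigma$, $g_j=g(X_j-\mu)$ and $y=\sum_j\mathbf E\,g_j(X_0-\mu)\in\mathcal B$. Let

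$$\kappa_1=G(y,y),\qquad \kappa_2=\sum_j\mathbf E\,G(X_0-\mu,X_j-\mu),\qquad\kappa_3=\sum_{j,k}\mathbf E\,g_0g_jg_k,$$

$$\Psi_N(x)=\Phi(x)+\frac{\Phi'(x)}{\sqrt N}\Big(\frac{\kappa_1}2(x^2+1)-\frac{\kappa_2}2+\frac{\kappa_3}6(2x^2+1)\Big),\qquad \Delta(m)=\frac mN+\frac1{m\sqrt N},$$

where $\Phi$ is the standard normal distribution function. We speak of the *Euclidean case* if $\mathcal B=\mathbf R^d$ and all eigenvalues of $\sum_j\operatorname{cov}(X_0,X_j)$ are at least $1/K$.

**Theorem 1.1.** *Assume (1.1)–(1.3). Let $\varepsilon>0$ and $N^\varepsilon\le m\le N^{1/2-\varepsilon}$. Then*

$$\sup_{x:\ x^2m\ge N^\varepsilon}\big|\mathbf P\{T\le x\}-\Psi_N(x)\big|\le AN^\varepsilon\big(\Delta(m)+m^{-\tau}+N^{-2/3}\big),$$

*where $A$ depends only on $\varepsilon,K,\beta,\tau,(\rho_p)$ and the type 2 constant of $\mathcal B$. In the Euclidean case the term $N^{-2/3}$ may be omitted, with $A$ depending also on $d$.*

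We use the moving block bootstrap of Künsch (1989), Studentized as in Götze and Künsch (1996). Fix a block length $l$ and put $b=[N/l]$. Given the sample, draw $X_1^*,\dots,X_b^*$ independently and uniformly from the block means $l^{-1}(X_{j+1}+\dots+X_{j+l})$, $0\le j\le N-l$. Let $\mathbf P^*$ and $\mathbf E^*$ refer to this drawing. Let $\overline X{}^*$ be the mean of the $X_r^*$, let $\mu^*=\mathbf E^*X_1^*$, and put

$$T^*=\frac{\sqrt b\,(H(\overline X{}^*)-H(\mu^*))}{s^*},\qquad s^{*2}=\frac1b\sum_{r=1}^b\big(H'(\overline X{}^*)(X_r^*-\overline X{}^*)\big)^2.$$

**Theorem 1.2.** *Assume (1.1) and (1.2). Let $\varepsilon>0$ and $N^\varepsilon\le l\le N^{1/2-\varepsilon}$. Then, with probability at least $1-A/N$,*

$$\sup_{x:\ x^2l\ge N^\varepsilon}\big|\mathbf P^*\{T^*\le x\}-\Psi_N(x)\big|\le AN^\varepsilon\Delta(l),$$

*with $A$ as in Theorem 1.1.*

**Corollary 1.3.** *Assume (1.1)–(1.3) and let $l=[N^{1/4}]$. Take $\tau\ge2$, $m=[N^{1/3}]$, $\gamma=2/3$, or, in the Euclidean case, $\tau\ge3$, $m=[N^{1/4}]$, $\gamma=3/4$. For every $\varepsilon>0$, with probability at least $1-A/N$,*

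$$\sup_{|x|\ge N^{-1/9}}\big|\mathbf P^*\{T^*\le x\}-\mathbf P\{T\le x\}\big|\le AN^{-\gamma+\varepsilon}.$$

*If $\alpha\in(0,1)$, $\alpha\ne1/2$, and $x_\alpha^*$ is the $\alpha$-quantile of $T^*$ under $\mathbf P^*$, then*

$$\big|\mathbf P\{T\le x^*_\alpha\}-\alpha\big|\le A(\alpha)N^{-\gamma+\varepsilon}.$$

The closest earlier result is that of Götze and Künsch (1996), who obtained the rate $N^{-3/4+\varepsilon}$ for functions of means in $\mathbf R^d$, on the whole line. Lahiri (2007, 2010) gave expansions of higher order. These papers rest on the conditions of Götze and Hipp (1983), which add to mixing an approximate Markov property and a conditional Cramér condition. The latter excludes integer-valued data, and both have to be checked model by model. For absolutely regular sequences, Corollary 1.3 removes both conditions at no cost in the rate away from the origin. It also gives second order accuracy for infinite dimensional functionals. The Götze–Hipp framework admits some sequences which are not absolutely regular, so neither set of hypotheses contains the other.

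Recent work on Studentized sums establishes the normal approximation with error $\mathcal O(N^{-1/2})$ for functions of independent innovations, under weak moment and dependence conditions; see Jirak (2025), Cai, Lu and Zhang (2026) and Jirak and Wu (2026). Williams and Hafouta (2026) extend the bounds of Bentkus, Götze and Tikhomirov to nonstationary $\varphi$-mixing samples.

The neighborhood excluded in Theorem 1.1 has the right size, up to a factor $N^{\varepsilon}$; see Proposition 2.1. We do not claim that the exponent $2/3$ is optimal, and windows of logarithmic length are not covered.

The proof rests on a dichotomy for each frequency $\theta$ (Lemma 3.5). One possibility is that $\exp\{i\theta\sum g_j\}$ can be cut, with a small error, into a function of the past times a function of the future. Then the fluctuations of $s^2$ make the characteristic function negligible. Otherwise the exponentials of successive partial sums are almost orthogonal, and we gain by averaging the statistic over time shifts. This dichotomy takes the place of the Markov property.

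For small frequencies we use the method of Stein (1972) and Tikhomirov (1980), and Lemma 3.4 is related to the product expansions of Heinrich (1982). Duplicate variables (Lemma 4.3) are a familiar device from statistical mechanics, and our dyadic decompositions are those of Young integration. That a lower order term can replace Cramér's condition is known in other settings; see Zhang and Xia (2022).

**Notation.** Large and small positive constants are denoted by $A$ and $a$. They may depend on the parameters above, on the order $p$ of a moment or derivative, and on a number $\delta>0$, which is chosen small in terms of $\varepsilon$ (and $d$). We may assume that $N$ is large. We write $B\lesssim D$ or $B=\tilde O(D)$ if $|B|\le AN^{c\delta}D$, where $c$ depends at most on $d$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, and "w.h.p." means outside an event of negligible probability. Put

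$$\nu=\lceil\log^3N\rceil,\qquad M=\lceil\log^2N\rceil,\qquad X_I=(X_j)_{j\in I}.$$

All indices lie in $[-N,2N]$. If the sets $I_1,I_2,\dots$ are at mutual distances at least $\nu$, then

$$\big\|\mathcal L(X_{I_1},X_{I_2},\dots)-\mathcal L(X_{I_1})\otimes\mathcal L(X_{I_2})\otimes\cdots\big\|_{TV}\le AN\beta(\nu).\tag{1.4}$$

To see this, split the union at each gap of length at least $\nu$ and apply the definition of $\beta$ repeatedly. We refer to the use of (1.4) as *decoupling*. For functions whose second moments under both laws are bounded by a power of $N$, the error of decoupling is negligible, even after multiplication by $A^M$.

## 2. Applications

**2.1 Studentized means and functions of sample means.** For real $X_j$ and $H(z)=z$ we have $\kappa_1=\kappa_2=0$. Thus (1.1) and $\sigma^2>0$ suffice for the rate $N^{-3/4+\varepsilon}$ in Corollary 1.3. This includes binary and count series. Sample autocorrelations, ratios and regression coefficients are functions of means of vectors formed from finitely many consecutive observations. They have the same rate when (1.1), (1.2) hold and the asymptotic covariance of these vectors is nonsingular.

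**Proposition 2.1.** *Let $X_j$ be independent symmetric signs, $H(z)=z$, and let $w_h$ and $m$ be as in Theorem 1.1. Put $x_N=(N^\varepsilon m)^{-1/2}$. For large $N$,*

$$\sup_{x_N/2\le x\le x_N}|\mathbf P\{T\le x\}-\Psi_N(x)|\ge aN^{-1/2}.$$

*Proof.* By (4.2), in which now no bias term $m^{-\tau}$ occurs, and Lemma 3.2, we have $|s-1|\le N^{\varepsilon/4}\sqrt{m/N}$ w.h.p. If also $|T|\le x_N$, then $\sqrt NT$ is within $N^{-\varepsilon/4}$ of the integer $\sqrt NTs$. Hence an interval $N^{-1/2}[k+1/4,k+3/4]\subset[x_N/2,x_N]$ has negligible probability, whereas $\Psi_N=\Phi$ increases on it by at least $aN^{-1/2}$. ∎

**2.2 Linear combinations of order statistics.** Let the real sequence $\xi_j$ satisfy (1.1). Let $F$ be its marginal and $F_N$ its empirical distribution function. Consider the estimate $\int_0^1F_N^{-1}(t)J(t)\,dt$ of $\int_0^1F^{-1}(t)J(t)\,dt$, and put

$$\hat g_j=-\int J(F_N(t))\big(\mathbb I\{\xi_j\le t\}-F_N(t)\big)\,dt.$$

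**Theorem 2.2.** *Suppose that $J'$ is Lipschitz on $[0,1]$ and that the sequence $\int J(F(t))(\mathbb I\{\xi_j\le t\}-F(t))\,dt$ has positive asymptotic variance. Then Theorems 1.1 and 1.2, and Corollary 1.3 with $\gamma=2/3$, apply to this estimate.*

*Proof.* The space $\mathcal B=L^3(\mathbf R,(1+|t|)^3dt)$ has type 2. By Hölder's inequality it embeds continuously in $L^1$, $L^2$ and $L^3$. The centered elements $X_j=\mathbb I\{\xi_j\le\cdot\}-F$ satisfy $\|X_j\|\le A(1+|\xi_j|)^{4/3}$. Extend $J$ to a bounded function on $\mathbf R$ with bounded Lipschitz derivative, and put

$$H(z)=-\int_{\mathbf R}\int_{F(t)}^{F(t)+z(t)}J(v)\,dv\,dt.$$

The estimation error equals $H(\overline X)$. Since $H'(z)h=-\int J(F+z)h$ and $H''(z)(h,k)=-\int J'(F+z)hk$, Hölder's inequality gives (1.2). ∎

**2.3 Von Mises statistics.** Let $\xi_j$ be a stationary sequence in a Polish space which satisfies the mixing condition in (1.1). Consider the estimate $V_N=N^{-2}\sum_{j,k}\psi(\xi_j,\xi_k)$ of $\mathbf E\,\bar\psi(\xi_0)$, where $\bar\psi(t)=\mathbf E\,\psi(t,\xi_0)$. Put $\hat g_j=2N^{-1}\sum_k\psi(\xi_j,\xi_k)-2V_N$.

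**Theorem 2.3.** *Let $\psi=\psi_1-\psi_2$ with continuous positive definite kernels $\psi_r$. Suppose that $\psi_r(\xi_0,\xi_0)$ has moments of all orders and that $\bar\psi(\xi_j)$ has positive asymptotic variance. Then the conclusions of Theorem 2.2 hold for $V_N$.*

*Proof.* Let $\mathcal B$ be the direct sum of the two reproducing kernel Hilbert spaces. Take $X_j=(\psi_1(\xi_j,\cdot),\psi_2(\xi_j,\cdot))$ and $H(z_1,z_2)=\|z_1\|^2-\|z_2\|^2$. ∎

Gini's mean difference, with $\psi(t,v)=|t-v|$, is an example: take $\psi_1(t,v)=(1+|t|)(1+|v|)$.

## 3. Auxiliary results

We may assume that $\mu=0$, $H(0)=0$ and $\sigma=1$. Then $g(y)=1$. In the Euclidean case we choose coordinates in which the asymptotic covariance is the identity and $g$ is the first coordinate, so that $y$ is the first basis vector.

By $\pi:\mathcal B\to\mathbf R^{d_0}$ we denote either $g$, with $d_0=1$, or, in the Euclidean case, the identity, with $d_0=d$. A vector $u\in\mathbf R^{d_0}$ is identified with the functional $\langle u,\pi\,\cdot\rangle$. Fix $x$ with $|x|\le\log N$, and put

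$$S=\sqrt N\,\overline X,\qquad S'=S-g(S)y,\qquad P(z)=\tfrac12G(z,z)-\tfrac12\kappa_1x^2,\qquad U=P(S'),$$

$$Q(J)=\sum_{j,k\in J}w_{j-k}(g_jg_k-\mathbf E\,g_jg_k).$$

**Lemma 3.1.** *Let $\zeta_1,\dots,\zeta_n$, $n\le N$, be centered, real or $\mathcal B$-valued, with bounded moments of every order. Let $\zeta_k$ depend only on the $X_j$ with $|j-k|\le r$, where $r\le\sqrt N$. Then $\|\sum\zeta_k\|_p\le A\sqrt{n(r+\nu)}$.*

*Proof.* For independent centered summands and $p\ge2$, symmetrization, Kahane's inequality and type 2 give $\|\sum\zeta_k\|_p^2\le A\sum\|\zeta_k\|_p^2$. Apply this, after decoupling, to each nonempty residue class modulo $2r+\nu$, and add the results. ∎

**Lemma 3.2.** *For all finite families of coefficients,*

$$\Big\|\sum c_j\pi X_j\Big\|_p^2\le A\sum|c_j|^2,\qquad\Big\|\sum c_{jk}(g_jg_k-\mathbf E\,g_jg_k)\Big\|_p^2\le A\sum|c_{jk}|^2.$$

*If $m\ge A$ and $J$ is an interval with $|J|\ge Am$, then $\mathbf E\,Q^2(J)\ge a|J|m$.*

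*Proof.* A joint cumulant vanishes if its arguments form two independent groups. Applying (1.1) at the largest gap, we see that cumulants of coordinates of the $\pi X_j$ decay exponentially in the diameter of the index set.

Expand the $p$-th moment of the quadratic form, $p$ even, into products of cumulants. Because of the centering, each cumulant involves indices from at least two of the $p$ coefficients. Fix the differences of indices within each cumulant. One free index per cumulant remains, and it occurs in at least two coefficients. Summing over the free indices one at a time by the Cauchy–Schwarz inequality gives at most $(\sum|c_{jk}|^2)^{p/2}$. The sum over the differences converges. Linear forms are treated in the same way.

With $\gamma_h=\mathbf E\,g_0g_h$, the expansion for $p=2$ gives

$$\mathbf E\,Q^2(J)=2|J|\sum_h(w*\gamma)_h^2+O(|J|+m^2).$$

Since $\sum\gamma_h=1$, condition (1.3) implies $(w*\gamma)_h\ge1/2$ for $|h|\le am$. ∎

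**Lemma 3.3.** *Let $a_1>0$, $u\in\mathbf R^{d_0}$, $|u|\le N^{-\delta}$ and $a_1|u|^{-2}\le k\le N$. Then $|\mathbf E\,e^{iu(X_1+\dots+X_k)}|\le1-a$, with $a$ depending also on $a_1$.*

*Proof.* Let $k'=[a_2|u|^{-2}]$ with a small $a_2\le a_1$. Deleting up to $\nu$ summands after the first $k'$ costs $A|u|\nu=o(1)$. After decoupling, it suffices to bound the characteristic function of the first $k'$ summands. By Taylor's formula its modulus is at most $1-a_2/2+Aa_2^{3/2}+o(1)$. ∎

**Lemma 3.4.** *Let $I_1,\dots,I_M\subset[1,N]$ be intervals at mutual distances at least $\nu$. Let $J_r\subset I_r$ be at distance at least $\nu$ from the complement of $I_r$. Let $\Pi=\Pi_0\prod_{r=1}^M\Pi_r\Gamma_r$, with all factors of modulus one. Here $\Pi_r$ is a function of $X_{J_r}$, $\Gamma_r$ is a function of $X_{I_r}$, and $\Pi_0$ depends only on variables at distance at least $\nu$ from all $J_r$. If*

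$$|\mathbf E\,\Pi_r|+\|\Gamma_r-1\|_2\le1-a\qquad(1\le r\le M),$$

*then $\mathbf E\,\Pi$ is negligible. So is $\mathbf E\,\Pi e^{i\theta U}$, provided that $\theta^2\|G\|^2\max|I_r|\le AN^{1-\delta}$.*

*Proof.* Write $\Pi_r\Gamma_r=\Pi_r+\Pi_r(\Gamma_r-1)$ and multiply out. In each term, the factors $\Pi_r$ which stand alone decouple from each other and from the rest. To the rest apply the Cauchy–Schwarz inequality, and decouple the factors $|\Gamma_r-1|^2$. Up to a negligible error,

$$|\mathbf E\,\Pi|\le\|\Pi_0\|_2(1-a)^M.\tag{3.1}$$

This argument needs only that $\|\Pi_0\|_2$ is bounded.

Let $S'_r$ be the contribution of $I_r$ to $S'$, and $S_0'=S'-\sum_{r\ge1} S'_r$. Then

$$\theta U-\theta P(S_0')=\theta\sum_{r\ge1}G(S_0',S_r')+\frac\theta2\sum_{r,r'\ge1}G(S_r',S'_{r'}).$$

By Lemma 3.1, each term and the whole sum have $L^p$ norm at most $AN^{-\delta/3}$. Expand the exponential of this sum to a fixed order $p$, with error $O(N^{-p\delta/3})$. Each of the $O(M^{2p})$ resulting monomials involves at most $2p$ of the intervals $I_r$. Absorb into $\Pi_0$ the monomial, the factors $\Pi_r\Gamma_r$ of these intervals, and $e^{i\theta P(S_0')}$. Then (3.1) applies with at least $M-2p$ factors. Since $p$ is arbitrary, the lemma follows. ∎

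Let $u\in\mathcal B^*$. A *cut of width $L$* for $u$ is a pair of measurable functions $\phi,\phi'$ on $\mathcal B^L$ of modulus one. Its *ratio* is

$$\Gamma=\frac{\exp\{iu(X_1+\dots+X_{3L})\}}{\phi(X_1,\dots,X_L)\,\phi'(X_{2L+1},\dots,X_{3L})},$$

and its *error* is $\|\Gamma-1\|_2$. By stationarity a cut can be placed on any interval of length $3L$. Let $\lambda(u)$ be the infimum of the errors of all cuts with $\nu\le L\le mN^{-\delta}$. The trivial cut $\phi=\phi'=1$, $L=\nu$, and Lemma 3.1 show that

$$\lambda(u)\le A\nu\|u\|,\qquad|\lambda(u)-\lambda(v)|\le A\|u-v\|\sqrt{\nu mN^{-\delta}}.\tag{3.2}$$

**Lemma 3.5.** *Fix $a_0>0$. If $N$ is large and $\lambda(u)\ge a_0$, then for all complex $\omega$ with $|\omega|=1$ and all powers of two $n\le mN^{-2\delta}$,*

$$\mathbf E\Big|\sum_{k=0}^{n-1}\omega^ke^{iu(X_1+\dots+X_k)}\Big|^2\le N^\delta n.$$

*Proof.* We work in $L^2$ of the sequence space, with the shift $\mathcal T$ given by $X_j\circ\mathcal T=X_{j+1}$. The operator $\mathcal Uf=\omega e^{iu(X_1)}f\circ\mathcal T$ is unitary. Put

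$$\sigma_n=\sum_{k=0}^{n-1}\mathcal U^k1,\qquad v(n)=\|\sigma_n\|^2/n\le n,\qquad f_n=\sigma_n/\|\sigma_n\|.$$

When $\sigma_n\neq0$ we have

$$v(2n)=v(n)\big(1+\operatorname{Re}\langle\mathcal U^nf_n,f_n\rangle\big)\le2v(n).\tag{3.3}$$

Suppose that $v(n)>N^\delta$ for an admissible $n$. Then $v(n)n^{-\delta}>N^{\delta/2}$. We shall construct a cut with error less than $a_0$.

*Scales with correlation.* Put $c=2^\delta-1$ and $R=\lceil4/c^2\rceil$. For $1\le r\le R$, let $2n_r$ be the first power of two at which $v(n)n^{-\delta}$ exceeds $\nu^{2r}$. By (3.3),

$$\nu^{2r}/2\le v(n_r)n_r^{-\delta}\le\nu^{2r},\qquad\operatorname{Re}\langle\mathcal U^{n_r}f_{n_r},f_{n_r}\rangle\ge c.$$

The $n_r$ are nondecreasing. Therefore

$$n_r\ge\|\sigma_{n_r}\|\ge v(n_r)\ge\nu^2/2,\qquad\|\sigma_{n_r}\|=o(\|\sigma_{n_{r'}}\|)\quad\text{for }r<r'.\tag{3.4}$$

*Two scales are correlated with each other.* The function $f_r^-=\mathcal U^{-n_r}f_{n_r}$ depends on the $X_j$ with $j\le0$, and $f_r^+=f_{n_r}\circ\mathcal T^\nu$ on those with $j>\nu$. Since $\|\mathcal U^\nu\sigma_n-\sigma_n\|\le2\nu$, (3.4) gives $f_{n_r}=(\mathcal U^\nu1)f_r^+ +o(1)$ in $L^2$. The factor $\mathcal U^\nu1$ has modulus one and does not depend on $r$. By the Cauchy–Schwarz inequality and decoupling,

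$$R^2c^2-o(1)\le\mathbf E\Big|\sum_rf_r^+\overline{f_r^-}\Big|^2\le R+\sum_{r\ne r'}|\langle f_{n_r},f_{n_{r'}}\rangle|+o(1).$$

Hence $|\langle f_n,f_{n'}\rangle|\ge c^2/2$ for some $n=n_r$, $n'=n_{r'}$ with $r<r'$.

*An almost invariant function.* The identity $(\mathcal U^n-1)\sigma_{n'}=(\mathcal U^{n'}-1)\sigma_n$ and (3.4) give $\|\mathcal U^nf_{n'}-f_{n'}\|=o(1)$. So, for bounded $k$, the averages $h_k=k^{-1}\sum_{j=0}^{k-1}\mathcal U^{jn}f_n$ satisfy $\|h_k\|\ge|\langle h_k,f_{n'}\rangle|\ge c^2/3$. By the parallelogram law,

$$\|\mathcal U^{kn}h_k-h_k\|^2=4\|h_k\|^2-4\|h_{2k}\|^2.$$

The sum of these numbers over $k=1,2,4,\dots$ is at most 4. Put $a_1=a_0/8$. There is thus a $k\le A$ with $\|\mathcal U^{kn}h_k-h_k\|\le a_1\|h_k\|$. Let $L=kn$, so that $\nu\le L\le mN^{-\delta}$. Since $h_k$ is a positive multiple of $f_L$, we obtain $\|\mathcal U^{2L}f_L-f_L\|\le2a_1$.

*The cut.* The variables $|f_L|$ and $|f_L|\circ\mathcal T^{2L}$ decouple, and they differ by at most $2a_1$ in $L^2$. Hence

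$$\mathbf E(|f_L|-1)^2=2-2\mathbf E|f_L|\le2\operatorname{var}|f_L|\le5a_1^2.$$

Put $\phi=f_L/|f_L|$, with $\phi=1$ where $f_L=0$. This is a function of $X_1,\dots,X_L$, and $\|\mathcal U^{2L}\phi-\phi\|\le7a_1$. Together with $\phi'=\omega^{-2L}\bar\phi\,e^{iu(X_1+\dots+X_L)}$ it forms a cut with error at most $7a_1<a_0$. This is a contradiction. ∎

## 4. Proof of Theorem 1.1

By monotonicity of distribution functions it suffices to treat $|x|\le\log N$. Put $\Delta_0=m/N+m^{-\tau}$. Let $q_j$ be the centered version of $g_j^2+2\sum_{h=1}^mw_hg_jg_{j-h}$, and define

$$Q_n=\sum_{j=1}^nq_j,\qquad Y_j=X_j-\frac{xq_j}{2\sqrt N}\,y,\qquad Z_n=\sum_{j=1}^nY_j,\qquad W=g(Z_N)+U.$$

The sequence $Y_j$ is stationary, and $Y_j$ depends on $X_{j-m},\dots,X_j$. For $u\in\mathcal B^*$ write

$$F_n(u)=\mathbf E\,e^{iu(Z_n)}=\mathbf E\exp\{iu(X_1+\dots+X_n)+i\eta Q_n\},\qquad\eta=-\frac{x\,u(y)}{2\sqrt N},$$

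and $F_{-n}=\overline{F_n}$. Fix an even $C^\infty$ characteristic function $\chi$ vanishing outside $[-1,1]$.

**Lemma 4.1.** *For $1\le\Theta\le\sqrt N$,*

$$|\mathbf P\{T\le x\}-\Psi_N(x)|\lesssim\Delta_0+\frac1{\Theta\sqrt N}+\sup_z\Big|\int_{|\theta|\ge N^{\delta-1/2}}\chi(\theta/\Theta)\,\mathbf E\,e^{i\theta(W-z)}\frac{d\theta}\theta\Big|.\tag{4.1}$$

*Proof. Stochastic expansion.* The estimates in this step hold w.h.p., by Lemmas 3.1 and 3.2. We have $\hat g_j=g_j+u(X_j)-c$, where

$$u=H'(\overline X)-g=N^{-1/2}G(S,\cdot)+\tilde O(N^{-1}),\qquad c=H'(\overline X)\overline X=\tilde O(N^{-1/2}).$$

Thus

$$s^2=\frac1N\sum w_{j-k}g_jg_k+2u(\hat y)+\tilde O(m/N),\qquad\hat y=\frac1N\sum_kX_k\sum_jw_{j-k}g_j.$$

The inner sum in $\hat y$ has $L^p$ norm $O(\sqrt m)$. So Lemma 3.1 with $r=m$ gives $\hat y=y+\tilde O(m/\sqrt N+m^{-\tau})$. The form $Q_N-Q([1,N])$ has $O(m^2)$ terms, and $Q_N\lesssim\sqrt{Nm}$. Taking the square root we get

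$$s=1+\frac{Q_N}{2N}+\frac{G(S,y)}{\sqrt N}+\tilde O(\Delta_0).\tag{4.2}$$

Put $V=W/\sqrt N$. Since $S-xy=S'+(g(S)-x)y$, we have

$$\tfrac12G(S,S)-xG(S,y)=U+(g(S)-x)\tilde O(1).$$

Also $g(S)-V\lesssim\sqrt{m/N}$. Taylor's formula for $H$ and (4.2) now yield

$$\sqrt NH(\overline X)-xs=(V-x)\big(1+\tilde O(N^{-1/2})\big)+\tilde O(\Delta_0).\tag{4.3}$$

*Small frequencies.* Write $S_0=g(S)$ and $f(t)=\mathbf E\,e^{itS_0}$, and let $|t|\le N^\delta$. If $\zeta$ is a centered function of a pair $(X_j,X_k)$ with bounded moments, we claim that

$$\mathbf E\,\zeta e^{itS_0}=f(t)\big(it\,\mathbf E\,\zeta S_0-\tfrac12t^2\,\mathbf E\,\zeta S_0^2\big)+\tilde O(N^{-3/2}).\tag{4.4}$$

Let $v_1,v_2,v_3$ be the parts of $S_0$ whose indices have distance from $\{j,k\}$ in $[0,\nu]$, $(\nu,2\nu]$ and $(2\nu,3\nu]$. Put $\omega_r=e^{itv_r}-1$ and $S_r=S_0-v_1-\dots-v_r$. Then

$$e^{itS_0}=e^{itS_1}+\omega_1e^{itS_2}+\omega_1\omega_2e^{itS_3}+\omega_1\omega_2\omega_3e^{itS_3},$$

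and $\|\omega_r\|_p\lesssim N^{-1/2}$. Decoupling gives

$$\mathbf E\,\zeta e^{itS_0}=\mathbf E\,\zeta\omega_1\ \mathbf E\,e^{itS_2}+\mathbf E\,\zeta\omega_1\omega_2\ \mathbf E\,e^{itS_3}+\tilde O(N^{-3/2}).$$

In particular $\mathbf E\,g_he^{itS_0}\lesssim N^{-1/2}$ for all $h$. Expanding $e^{-it(v_1+v_2)}$, we deduce that $\mathbf E\,e^{itS_2}=f(t)+\tilde O(N^{-1})$, and the same holds for $S_3$. Up to negligible errors, $\mathbf E\,\zeta S_0=\mathbf E\,\zeta v_1$ and $\mathbf E\,\zeta S_0^2=\mathbf E\,\zeta(v_1^2+2v_1v_2)$. Expanding $\omega_1$ and $\omega_2$ proves (4.4).

Summing (4.4) over $\zeta=g_j$ we find

$$f'(t)=\Big(-t-\frac{i\kappa_3t^2}{2\sqrt N}\Big)f(t)+\tilde O(N^{-1}),\quad\text{whence}\quad f(t)=e^{-t^2/2}\Big(1+\frac{\kappa_3(it)^3}{6\sqrt N}\Big)+\tilde O(N^{-1}).$$

The decay of cumulants gives $\mathbf E\,Q_NS_0=\sqrt N(\kappa_3+O(\Delta_0))$ and $\mathbf E\,Q_NS_0^2=O(m)$. Summing (4.4) over the $O(Nm)$ terms of $Q_N$, we get

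$$N^{-1}\mathbf E\,Q_Ne^{itS_0}=it\kappa_3N^{-1/2}f(t)+\tilde O(\Delta_0).$$

Next, $\mathbf E\,S_0S'=O(N^{-1})$, and $\mathbf E\,U=\kappa_0+O(N^{-1})$ with $\kappa_0=(\kappa_2-\kappa_1-\kappa_1x^2)/2$. Decouple all index configurations of diameter greater than $3\nu$. This gives

$$\operatorname{cov}(U,S_0)\lesssim N^{-1/2},\qquad \operatorname{cov}(U,S_0^2)=G(\mathbf E\,S_0S',\mathbf E\,S_0S')+\tilde O(N^{-1})\lesssim N^{-1}.$$

Summing (4.4) over the $N^2$ terms of $N(U-\mathbf E\,U)$, we get $\mathbf E\,Ue^{itS_0}=\kappa_0f(t)+\tilde O(N^{-1/2})$.

Since $\mathbf E(V-S_0)^2\lesssim m/N$, these three expansions show that $\mathbf E\,e^{itV}$ differs by $\tilde O(\Delta_0)$ from the Fourier–Stieltjes transform of

$$\Psi(z)=\Phi(z)-\frac{\Phi'(z)}{\sqrt N}\Big(\kappa_0-\frac{x\kappa_3}2z+\frac{\kappa_3}6(z^2-1)\Big).$$

Note that $\Psi(x)=\Psi_N(x)$ and $|\Psi'|\le A$.

*Smoothing.* Add to $W$ an independent variable with characteristic function $\chi(\theta/\Theta)$. It is at most $N^\delta/\Theta$ in modulus w.h.p. By (4.3), it suffices to compare the distribution function of the smoothed $V$ with $\Psi$, at the cost of the first two terms in (4.1). Apply Fourier inversion with $t=\theta\sqrt N$. For $|t|\le1/N$ both transforms are $1+O(|t|)$. For $1/N\le|t|\le N^\delta$ use the preceding estimate and $\chi(\theta/\Theta)=1+\tilde O(N^{-1})$. The transform of $\Psi$ contributes negligibly for $|t|\ge N^\delta$. ∎

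**Frequencies with a good cut.** Suppose that $u$ has a cut of width $L\in[\nu,mN^{-\delta}]$ and error $\lambda$. Let $k\ge m$ and $6kM\le n\le N$. We factorize $e^{iu(Z_n)}$ as in Lemma 3.4.

Choose $M$ intervals $J_r$ of length $k$ whose $2m$-neighborhoods $I_r$ lie in $[1,n]$ at mutual distances at least $\nu$. For $J_r=(j,j+k]$ place the cut on $(j-2L,j+L]$ and on $(j+k-L,j+k+2L]$. Put $\Pi_r=\Xi_re^{i\eta Q(J_r)}$, where

$$\Xi_r=\phi'(X_{(j,j+L]})\ \exp\{iu(X_{j+L+1}+\dots+X_{j+k-L})\}\ \phi(X_{(j+k-L,j+k]}).$$

Let $R_r$ be the sum of the centered terms of $Q_n$ which have an index at distance less than $\nu$ from $J_r$ but do not belong to $Q(J_r)$. There are $O(m^2)$ of them. Let $\Gamma_r$ be the product of $e^{i\eta R_r}$ and the ratios of the two cuts. The remaining factors form an admissible $\Pi_0$, and by Lemma 3.2

$$\|\Gamma_r-1\|_2\le2\lambda+A|\eta|m.\tag{4.5}$$

**Lemma 4.2.** *If $mN^{2\delta}\le n\le N$, $u\in\mathbf R^{d_0}$ and $N^\delta n^{-1/2}\le|u|\le N^{-\delta}$, then $F_n(u)$ is negligible. If $N^{\delta-1/2}\le|\theta|\le N^{-\delta}$, then $\mathbf E\,e^{i\theta W}$ is negligible.*

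*Proof.* Use the trivial cut and $k=\max\{m,\lceil|u|^{-2}\rceil\}\le2nN^{-2\delta}$. Then $\lambda=o(1)$ and $\eta^2km=o(1)$. So (4.5) is $o(1)$, and $|\mathbf E\,\Pi_r|\le|\mathbf E\,\Xi_r|+o(1)\le1-a$ by Lemma 3.3. Apply Lemma 3.4. For the second claim take $n=N$ and $u=\theta g$, and note that $\theta^2k\le2m$. ∎

**Lemma 4.3.** *There is an $a_0>0$ such that $\mathbf E\,e^{i\theta W}$ is negligible whenever $x^2m\ge N^\varepsilon$, $N^{-\delta}\le|\theta|\le N^{1/2-\delta}/m$ and $\lambda(\theta g)\le3a_0$.*

*Proof.* Take a cut for $u=\theta g$ with error $\lambda\le4a_0\le1/4$. Let $k=[a_1/(\eta^2m)]$, with a small constant $a_1$. The hypotheses give

$$|\eta|m=o(1),\qquad mN^\delta\le k\le N^{1-\delta},\qquad\theta^2k\le AN^{1-\varepsilon}.$$

By (4.5) and Lemma 3.4, it suffices to prove $|\mathbf E\,\Pi_r|\le1-a$ with $a$ independent of $a_0$, and then to choose $a_0$ small.

Drop the index $r$ and put $R=\eta Q(J)$. By Lemma 3.2 we can fix $a_1$ so that $\mathbf E|R|\le1/4$, $\mathbf E\,R^4\le\mathbf E\,R^2$ and $\mathbf E\,R^2\ge a$. If $|\mathbf E\,\Xi|\le1/2$, then $|\mathbf E\,\Xi e^{iR}|\le3/4$. So assume that $|\mathbf E\,\Xi|>1/2$. Since $|e^{iR}-iR|^2\le1-R^2+R^4/3$,

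$$|\mathbf E\,\Xi e^{iR}|\le\big(1-\tfrac23\mathbf E\,R^2\big)^{1/2}+|\mathbf E\,\Xi R|.$$

It remains to show that $\mathbf E\,\Xi Q(J)=o(\sqrt{km})$.

Put $\mu_j=\mathbf E\,\Xi g_j$ and $L_1=5L(M+1)=o(m)$. We claim that

$$\mathbf E\,\Xi\ \mathbf E\,\Xi g_jg_{j'}-\mu_j\mu_{j'}\quad\text{is negligible for }j,j'\in J,\ j'-j\ge L_1.\tag{4.6}$$

Let tildes refer to an independent copy of the sequence. Twice the difference in (4.6) equals $\mathbf E\,\Xi\tilde\Xi(g_j-\tilde g_j)(g_{j'}-\tilde g_{j'})$. Place the cut on $M$ intervals in $(j+L,j'-L)$ at mutual distances at least $L$, with ratios $\Gamma^{(1)},\dots,\Gamma^{(M)}$. Extract the factors $\Gamma^{(h)}\tilde\Gamma^{(h)}$ from $\Xi\tilde\Xi$, write each as $1+(\Gamma^{(h)}\tilde\Gamma^{(h)}-1)$, and multiply out.

Consider a term in which the summand 1 is chosen for some $h$. It is a product of two functions, of the variables to the left and to the right of the middle third of the $h$-th interval. The left function changes sign when the two copies are exchanged, so its mean is zero. By decoupling, the sum of all such terms is negligible. The one remaining term is at most $A(2\lambda)^M$, up to a negligible error, by the Cauchy–Schwarz inequality and decoupling. This proves (4.6).

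By Lemma 3.2, $\sum|\mu_j|^2=\mathbf E\,\Xi\sum\bar\mu_jg_j\le A(\sum|\mu_j|^2)^{1/2}$, so $\sum|\mu_j|^2\le A$. In view of (4.6), the pairs with $|j-j'|\ge L_1$ contribute to $\mathbf E\,\Xi Q(J)$ at most $2\sum w_{j-j'}|\mu_j\mu_{j'}|+1\le Am$. The other pairs contribute at most $A\sqrt{kL_1}$, by Lemma 3.2. Both bounds are $o(\sqrt{km})$. ∎

**Frequencies without a good cut.** Let $\mathcal E_n$ be the $\sigma$-algebra generated by the $X_j$ with $j\le0$ or $j>n-m$. All $Y_j$ with $j\notin[1,n]$ are $\mathcal E_n$-measurable.

**Lemma 4.4.** *Let $mN^{3\delta}\le n\le N$. Then, w.h.p.,*

$$\sup_z\mathbf P\{|\pi Z_n-z|\le N^\delta\mid\mathcal E_n\}\lesssim n^{-d_0/2}.\tag{4.7}$$

*Let $\Lambda(u)$ be an $\mathcal E_n$-measurable random function on a cube $C\subset\mathbf R^{d_0}$ of side 2, bounded by a fixed power of $N$. Then, up to a negligible term,*

$$\mathbf E\sup_{|t|\le N^\delta}\Big|\int_C\Lambda(u)e^{i\langle u,\pi Z_n+t\rangle}du\Big|^2\lesssim n^{-d_0/2}\int_C\mathbf E|\Lambda(u)|^2du.\tag{4.8}$$

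*Proof.* Let $J=(\nu,n-m-\nu]$ and $Z=\sum_{j\in J}X_j-xQ(J)y/(2\sqrt N)$. The differences

$$Z-\sum_{j\in J}Y_j\qquad\text{and}\qquad Z_n-Z-\sum_{n-m<j\le n}X_j$$

consist of at most $2\nu$ variables $X_j$ and of $xy/(2\sqrt N)$ times a centered quadratic form with $O(m^2)$ terms. Their norms are therefore at most $N^\delta$ w.h.p.

The concentration inequality of Esseen (1966) states that, for a random vector $\zeta\in\mathbf R^{d_0}$ and $r>0$,

$$\sup_z\mathbf P\{|\zeta-z|\le r\}\le Ar^{d_0}\int_{|u|\le1/r}|\mathbf E\,e^{i\langle u,\zeta\rangle}|\,du.$$

Apply it to $\pi\sum_{j\in J}Y_j$ and use Lemma 4.2. We obtain $\sup_z\mathbf P\{|\pi Z-z|\le AN^\delta\}\lesssim n^{-d_0/2}$. Now $Z$ is a function of $X_J$. By (1.4) and Markov's inequality, its conditional law given $\mathcal E_n$ is w.h.p. within $N^{-d_0}$ of its law. Likewise, w.h.p. the conditional probability that the second difference exceeds $N^\delta$ is at most $N^{-d_0}$. This proves (4.7).

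The function $\varphi(z)=\int_C\Lambda(u)e^{i\langle u,z\rangle}du$ satisfies the Plancherel–Pólya inequality $\sum_{C'}\sup_{C'}|\varphi|^2\le A\int_C|\Lambda|^2$, where $C'$ runs over the unit lattice cubes. The supremum in (4.8) is at most

$$\sum_{C'}\sup_{C'}|\varphi|^2\ \mathbb I\{\operatorname{dist}(\pi Z_n,C')\le N^\delta\}.$$

Condition on $\mathcal E_n$ and use (4.7). ∎

Denote $D_n(u)=\sum_{k=0}^n|F_k(u)|^2$.

**Lemma 4.5.** *Let $v\in\mathcal B^*$ with $v(y)=0$. Let $\mathcal N$ be a measurable set of diameter at most 2 on which $|\theta|\le\sqrt N/m$ and $\lambda(\theta g+v)\ge a_0/2$. Then, for $n\le N$,*

$$\int_{\mathcal N}D_n(\theta g+v)\,d\theta\lesssim1+\sqrt n/m^2.$$

*Proof.* Let $u=\theta g+v$ with $\theta\in\mathcal N$. Let $n_1$ be the power of two in $[2mN^{3\delta},4mN^{3\delta})$. We first prove the operator norm bound

$$\big\|(F_{j-k}(u))_{0\le j,k<n_1}\big\|\lesssim1.\tag{4.9}$$

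Let $|\omega|=1$. By Lemma 3.5, stationarity and the triangle inequality, the sum of $\omega^ke^{iu(X_1+\dots+X_k)}$ over a dyadic interval of length $r\le n_1$ has $L^2$ norm $\tilde O(\sqrt r)$. Write $[k]_r=r[k/r]$. For $0\le k<n_1$,

$$e^{i\eta Q_k}=1+\sum_{r=1,2,4,\dots,n_1/2}\big(e^{i\eta Q_{[k]_r}}-e^{i\eta Q_{[k]_{2r}}}\big).$$

The term with index $r$ is constant on dyadic intervals of length $r$. By Lemma 3.2 it is w.h.p. $\tilde O(|\eta|\sqrt{rm})=\tilde O(\sqrt{r/m})$, for all $k$. Hence

$$\Big\|\sum_{k<n_1}\omega^ke^{iu(Z_k)}\Big\|_2\lesssim\sqrt{n_1}+\sum_r\frac{n_1}r\sqrt{\frac rm}\,\sqrt r\lesssim\sqrt{n_1}.$$

The sequence $F_k(u)$ is positive definite. Since $\omega$ is arbitrary, the last bound shows that its spectral measure gives mass $\tilde O(1/n_1)$ to each arc $I$ of length $2\pi/n_1$. Let $f$ be a trigonometric polynomial of degree less than $n_1$. Then

$$\sup_I|f|^2\le|I|^{-1}\int_I|f|^2+2\int_I|ff'|,\qquad\int|f'|^2\le n_1^2\int|f|^2.$$

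Summing over a partition of the circle into such arcs, we see that the integral of $|f|^2$ against the spectral measure is $\tilde O(\int|f|^2)$. This is (4.9). In particular $\sum_{k<n_1}|F_k(u)|^2\lesssim1$.

Now let $mN^{3\delta}\le r\le N$, and put

$$\Sigma_r=\int_{\mathcal N}\sum_{0\le j,k<2m}|F_{r+j+k}(u)|^2\,d\theta,$$

$$\Lambda(\theta)=\mathbb I\{\theta\in\mathcal N\}\sum_{0\le j,k<2m}\overline{F_{r+j+k}(u)}\ e^{iu(Y_{1-j}+\dots+Y_0)}\,e^{iu(Y_{r+1}+\dots+Y_{r+k})}.$$

By stationarity, $\Sigma_r=\mathbf E\,e^{iv(Z_r)}\int\Lambda(\theta)e^{i\theta g(Z_r)}d\theta$. The two families of exponentials in $\Lambda$ decouple, and (4.9) bounds the Gram matrix of each. So $\int\mathbf E|\Lambda|^2\lesssim\Sigma_r$, up to a negligible term. By (4.8) with $\pi=g$, we get $\Sigma_r^2\lesssim r^{-1/2}\Sigma_r+N^{-1}$, that is, $\Sigma_r\lesssim r^{-1/2}$.

Each $h\in[m,2m)$ has at least $m$ representations as $j+k$. Therefore

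$$\int_{\mathcal N}\sum_{m\le h<2m}|F_{r+h}(u)|^2d\theta\lesssim m^{-1}r^{-1/2}.$$

Summation over the multiples $r$ of $m$ in $[mN^{3\delta},n]$ gives $\tilde O(\sqrt n/m^2)$ and covers all indices in $[n_1,n]$. ∎

**Conclusion of the proof.** Let $x^2m\ge N^\varepsilon$. Choose $\Theta=N^{1/2-\delta}/m$ in the Euclidean case, and $\Theta=\min\{N^{1/6},N^{1/2-\delta}/m\}$ otherwise. The first two terms of (4.1) are then admissible.

Let $\chi_0$ be the convolution of the indicator of $\{\theta:\lambda(\theta g)>2a_0\}$ with a fixed smooth compactly supported density, rescaled to width $m^{-1/2}$. By (3.2), we have $\lambda(\theta g)\ge a_0$ where $\chi_0\ne0$, and $\lambda(\theta g)\le3a_0$ where $\chi_0\ne1$. Moreover $\chi_0=0$ for $|\theta|\le N^{-\delta}$.

By Lemmas 4.2 and 4.3, the part of the integral in (4.1) with weight $1-\chi_0$ is negligible. Split the other part by a smooth partition of unity. It becomes a sum, over the integers $|j|\le\Theta+1$, of terms $N^\delta(1+|j|)^{-1}\mathbf E\,h(W-z)$. Here

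$$h(t)=\int c(\theta)e^{i\theta t}d\theta,\qquad|c^{(p)}|\le Am^{p/2}\quad(p\ge0),$$

and $c$ vanishes unless $|\theta-j|\le1$, $|\theta|\le\Theta$ and $\lambda(\theta g)\ge a_0$. It suffices to bound $\mathbf E\,h(W-z)$ for such functions $h$.

For $0\le k<N/2$, let $Z^{(k)}=Y_{1-k}+\dots+Y_{N-k}$, and let $U^{(k)}$ be the corresponding shift of $U$. Then $g(Z^{(k)})+U^{(k)}$ has the law of $W$. With $n_0=[N/2]$, the difference $Z^{(k)}-Z_{n_0}$ is $\mathcal E_{n_0}$-measurable. Further, $Z^{(k)}-Z^{(k')}$ is the difference of two distant sums of $|k-k'|$ consecutive $Y_j$. Decoupling them gives, for $n\le N/2$,

$$\mathbf E\Big|\sum_{k<n}e^{iu(Z^{(k)}-Z_{n_0})}\Big|^2\le\sum_{k,k'<n}|F_{k-k'}(u)|^2+1\le3nD_n(u).\tag{4.10}$$

*The general case.* Let $n_2$ be the power of two in $[N^{2/3},2N^{2/3})$. For $n\le n_2$ put

$$\mathcal H_n(h)=\sup_{|t|\le N^\delta}\Big|\sum_{k<n}h\big(g(Z^{(k)})-z+t\big)\Big|.$$

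By (4.8), (4.10) and Lemma 4.5,

$$\mathbf E\,\mathcal H_n^2(h)\lesssim N^{-1/2}\,n\,(1+\sqrt{n_2}/m^2).$$

Integration by parts shows that $h(t)$ is negligible for $|t|\ge N^\delta\sqrt m$. W.h.p. $|g(Z^{(k)}-Z_N)|\le N^\delta\sqrt{n_2}$ for all $k<n_2$. So w.h.p. $\mathcal H_n(h)$ is negligible unless $|g(Z_N)-z|\le3N^\delta\sqrt{n_2}$. By (4.7), this event has probability $\tilde O(\sqrt{n_2/N})$. The Cauchy–Schwarz inequality gives

$$\mathbf E\,\mathcal H_n(h)\lesssim\sqrt{nn_2}\,\Delta_1,\qquad\Delta_1=N^{-1/2}(n_2^{-1/4}+m^{-1}).$$

In the same way, $\mathbf E\,\mathcal H_n(h')\lesssim\Theta\sqrt{nn_2}\,\Delta_1$.

By Lemma 3.1, w.h.p. $|U^{(k)}|\le N^\delta$ and $|U^{(k)}-U^{(k')}|\lesssim\sqrt{|k-k'|/N}$ for all $k,k'$. In the identity

$$n_2\,\mathbf E\,h(W-z)=\mathbf E\sum_{k<n_2}h\big(g(Z^{(k)})-z+U^{(k)}\big)$$

replace the index of $U^{(k)}$ successively by $[k]_2,[k]_4,\dots,[k]_{n_2}=0$. Consider the step from $[k]_n$ to $[k]_{2n}$. By the mean value theorem, it changes the sum over a dyadic interval of length $n$ by at most $\tilde O(\sqrt{n/N})$ times a shifted copy of $\mathcal H_n(h')$. The final sum is at most $\mathcal H_{n_2}(h)$. Hence

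$$|\mathbf E\,h(W-z)|\lesssim\Delta_1+\sum_{n=1,2,4,\dots,n_2/2}\frac1n\sqrt{\frac nN}\ \Theta\sqrt{nn_2}\,\Delta_1\lesssim\Delta_1,$$

because $\Theta\sqrt{n_2/N}\le2$. Since $\Delta_1\le N^{-2/3}+\Delta(m)$, the first assertion follows.

*The Euclidean case.* Now $S'$ is the vector of the last $d-1$ coordinates of $Z_N/\sqrt N$. Let $\chi_1$ be a smooth compactly supported function on $\mathbf R^{d-1}$ which equals 1 on the unit ball. Then $\chi_1(S'/N^\delta)=1$ w.h.p. Write

$$\chi_1(t/N^\delta)\,e^{i\theta P(t)}=\int_{\mathbf R^{d-1}}\varphi(\theta,v)e^{i\langle v,t\rangle}dv.$$

For $d=1$ the variable $v$ is absent. By integration by parts, the range $|v|>N^{2\delta}\Theta$ is negligible, and we discard it. On the remaining range $|v|/\sqrt N\le m^{-1/2}$. By (3.2), the functional $u=(\theta,v/\sqrt N)$ then satisfies $\lambda(u)\ge a_0/2$ whenever $c(\theta)\ne0$.

Plancherel's identity gives $\int(|\varphi|^2+|\partial_\theta\varphi|^2)\,dv\lesssim1$. Hence $\int\sup_{|\theta-j|\le1}|\varphi|^2dv\lesssim1$. Up to a negligible error,

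$$\mathbf E\,h(W-z)=\int\psi(u)F_N(u)\,du,\qquad\psi(u)=N^{(d-1)/2}c(\theta)e^{-i\theta z}\varphi(\theta,v).$$

Write $F_N(u)$ as the average of $\mathbf E\,e^{iu(Z^{(k)})}$ over $k<n_0$. Apply (4.8) with $d_0=d$, then (4.10), and then Lemma 4.5 for each fixed $v$. We obtain

$$|\mathbf E\,h(W-z)|^2\lesssim N^{-d/2-1}\int|\psi|^2D_N\,du+N^{-2}\lesssim N^{-3/2}\big(1+\sqrt N/m^2\big).$$

Since $N^{-3/4}\le\Delta(m)$, the right side is $\tilde O(\Delta^2(m))$. Choosing $\delta$ small completes the proof. ∎

## 5. Proof of Theorem 1.2 and Corollary 1.3

We shall apply Lemmas 3.4 and 4.1 to independent observations, with $m=1$ and $w_h=\mathbb I\{h=0\}$. Their proofs do not use the lower bound on $m$, and the bias $m^{-\tau}$ is now absent, so $\Delta_0=1/N$. It suffices in these two lemmas that $\|g_j\|_p\le A$ and $\|X_j\|_p\le A\log^2N$, since all their estimates tolerate powers of $\log N$.

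**The bootstrap expansion.** Put $B_j=l^{-1/2}(X_{j+1}+\dots+X_{j+l})$ and $B=\sqrt l\,X_1^*$. By Lemmas 3.1 and 3.2, $\|B_0\|_p\le A\sqrt\nu$ and $\|g(B_0)\|_p\le A$.

By Lemma 3.1 with $r=l$, the averages $\mathbf E^*|g(B)|^p$ and $\nu^{-p/2}\mathbf E^*\|B\|^p$ have fourth central moments $O(b^{-2})=O(N^{-1})$. So each exceeds a suitable constant $A_p$ with probability at most $2^{-p}/N$. We discard these events for all natural $p$.

By the same lemma, w.h.p. the $\mathbf E^*$-means of

$$B,\qquad g(B)^2,\qquad g(B)B,\qquad G(B,B),\qquad g(B)^3$$

are within $\tilde O(b^{-1/2})$ of their expectations. These expectations are, respectively,

$$0,\qquad1+O(l^{-1}),\qquad y+O(l^{-1}),\qquad\kappa_2+O(l^{-1}),\qquad l^{-1/2}(\kappa_3+O(l^{-1})).$$

In particular $\|\mu^*\|\lesssim N^{-1/2}$. Fix a sample with all these properties.

Under $\mathbf P^*$, the statistic $T^*$ is the statistic $T$ built from the $b$ independent centered observations $\sqrt l(X_r^*-\mu^*)$ and the function $z\mapsto\sqrt l\,H(\mu^*+z/\sqrt l)$. Mark the corresponding quantities by stars. The estimates above give

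$$\sigma^*=1+\tilde O(l^{-1}+b^{-1/2}),\qquad\|G^*\|\le Al^{-1/2},\qquad\kappa_r^*=l^{-1/2}\kappa_r+\tilde O(l^{-3/2}+b^{-1/2})\quad(r=1,2,3).$$

Hence $\Psi_b^*-\Psi_N=\tilde O(\Delta(l))$ uniformly. By monotonicity we may assume that $|x|\le\log b$. By Lemma 4.1 with $\Theta=b^{1/2-\delta}$, it suffices to show that

$$\mathbf E^*e^{i\theta W^*}\ \text{ is negligible for }\ b^{\delta-1/2}\le|\theta|\le b^{1/2-\delta},\quad x^2l\ge N^\varepsilon.\tag{5.1}$$

**The characteristic function of one block.** For a real random variable $\zeta$ put

$$[\![\zeta]\!]=\min_t\|e^{i\zeta}-e^{it}\|_2=\big(2-2|\mathbf E\,e^{i\zeta}|\big)^{1/2}.$$

This quantity is even, subadditive and at most $\|\zeta\|_2$. Let $\phi_j=\theta g(B_j)+\eta g(B_j)^2$. We claim that

$$[\![\phi_0]\!]\ge a|\eta|\qquad\text{for all real }\theta\text{ and }N^{-1}\le|\eta|\le a.\tag{5.2}$$

Let $k=[l/2]$. Write $g(B_0)=\zeta_1+\zeta_2$ and $g(B_k)=\zeta_2+\zeta_3$, where $\zeta_2$ is the common part. Then

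$$\phi_k-\phi_0=\psi(\zeta_1,\zeta_3)+2\eta\zeta_2(\zeta_3-\zeta_1)$$

for some function $\psi$. Obtain $\zeta_2'$ from $\zeta_2$ by deleting $\nu$ summands at each end, and put $R=\zeta_2'(\zeta_3-\zeta_1)$. By stationarity,

$$[\![\psi+2\eta R]\!]\le2[\![\phi_0]\!]+o(|\eta|).$$

Decoupling shows that $\mathbf E\,R$ and $\mathbf E\,Re^{-i\psi}$ are negligible, and that $\mathbf E\,R^2\to1/2$. For every real $t$, therefore,

$$\|R\|_2\,\|e^{2i\eta R}-e^{i(t-\psi)}\|_2\ge2|\eta|\,\mathbf E\,R^2-A\eta^2-N^{-2}\ge|\eta|/2.$$

This proves (5.2).

Next we transfer such bounds to $\mathbf P^*$. W.h.p., for all $|\theta|\le N$ and $|\eta|\le1$,

$$[\![\theta g(B)+\eta g(B)^2]\!]^*\ge\tfrac12[\![\phi_0]\!]-b^{(\delta-1)/2}.\tag{5.3}$$

Indeed, fix $\theta,\eta,t$, and suppose that the variables $|e^{i\phi_j}-e^{it}|^2\in[0,4]$ have mean at least $b^{\delta-1}$. Each residue class of $j$ modulo $2l$ has at least $b/3$ members, and these decouple. By Chernoff's inequality, w.h.p. the average over each class is at least half the mean. Take a union bound over a grid of mesh $N^{-4}$ in $(\theta,\eta,t)$, with $t\in[0,2\pi]$. On the event $\max_j|g(B_j)|\le N$, the passage to the nearest grid point costs $O(N^{-2})$. This gives (5.3), which we add to the properties of the fixed sample.

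**Proof of (5.1).** Put $\eta=-\theta x/(2\sqrt b)=o(1)$. Then $\theta(W^*-U^*)$ is a sum of $b$ independent copies of $\phi^*=\theta g_1^*+\eta(g_1^{*2}-1)$. Up to an additive constant, $\phi^*$ differs from $(\theta/\sigma^*)g(B)+\eta g(B)^2$ by a variable whose $L^2(\mathbf P^*)$ norm is

$$\tilde O\big(|\theta|N^{-1/2}+|\eta|(l^{-1}+b^{-1/2})\big)=o(|\eta|).$$

Here we used $x^2l\ge N^\varepsilon$. Let $a_1$ be a small constant. Then $1-|\mathbf E^*e^{i\phi^*}|\ge\vartheta$, where $\vartheta$ is as follows.

1. If $|\theta|\le a_1$, then $\vartheta=\theta^2/4$, by Taylor's formula.
2. If $a_1<|\theta|\le b^\delta/|x|$, then $\vartheta=a$, by (5.3) and Lemma 3.3 with $u=\theta/(\sigma^*\sqrt l)$.
3. If $|\theta|>b^\delta/|x|$, then $\vartheta=a\eta^2$, by (5.2) and (5.3), since $|\eta|\ge b^{\delta-1/2}/2$.

Let $k=\lceil1/\vartheta\rceil$. In all three cases $k\le Ab^{1-2\delta}$ and $\theta^2k/l\le Ab^{1-2\delta}$. Apply Lemma 3.4 to the bootstrap sample. Take intervals $J_r$ of length $k$, their $\nu$-neighborhoods $I_r$, and $\Gamma_r=1$. Let $\Pi_r$ be the product of the copies of $e^{i\phi^*}$ indexed by $J_r$. Then $|\mathbf E^*\Pi_r|\le e^{-1}$ and $\theta^2\|G^*\|^2|I_r|\le Ab^{1-\delta}$. This proves (5.1) and Theorem 1.2. ∎

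**Proof of Corollary 1.3.** We may take $\varepsilon$ small. The first assertion follows from Theorems 1.1 and 1.2. For the second, choose a fixed compact neighborhood of $\Phi^{-1}(\alpha)$ which does not contain 0. For large $N$, it contains a solution $x_\alpha$ of $\Psi_N(x)=\alpha$ with $x_\alpha\to\Phi^{-1}(\alpha)$, and $a\le\Psi_N'\le A$ on it. By Theorem 1.2, $|x_\alpha^*-x_\alpha|\le AN^{-\gamma+\varepsilon}$ with probability at least $1-A/N$. Now apply Theorem 1.1 at the two points $x_\alpha\pm AN^{-\gamma+\varepsilon}$. ∎

## References

Bentkus V., Götze F. and Tikhomirov A., *Berry–Esseen bounds for statistics of weakly dependent samples*, Bernoulli **3** (1997), 329–349.

Cai Z.-J., Lu C. and Zhang Z.-S., *Sharp Berry–Esseen bounds for weakly dependent sums under Bartlett studentization*, arXiv:2612.05957 (2026).

Esseen C.G., *On the Kolmogorov–Rogozin inequality for the concentration function*, Z. Wahrsch. verw. Geb. **5** (1966), 210–216.

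Götze F. and Hipp C., *Asymptotic expansions for sums of weakly dependent random vectors*, Z. Wahrsch. verw. Geb. **64** (1983), 211–239.

Götze F. and Künsch H.R., *Second-order correctness of the blockwise bootstrap for stationary observations*, Ann. Statist. **24** (1996), 1914–1933.

Heinrich L., *A method for the derivation of limit theorems for sums of m-dependent random variables*, Z. Wahrsch. verw. Geb. **60** (1982), 501–515.

Jirak M., *Weak dependence and optimal quantitative self-normalized central limit theorems*, arXiv:2504.14403 (2025).

Jirak M. and Wu W.B., *Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence*, arXiv:2612.09246 (2026).

Künsch H.R., *The jackknife and the bootstrap for general stationary observations*, Ann. Statist. **17** (1989), 1217–1241.

Lahiri S.N., *Asymptotic expansions for sums of block-variables under weak dependence*, Ann. Statist. **35** (2007), 1324–1350.

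Lahiri S.N., *Edgeworth expansions for studentized statistics under weak dependence*, Ann. Statist. **38** (2010), 388–434.

Stein Ch., *A bound for the error in the normal approximation to the distribution of a sum of dependent random variables*, Proc. Sixth Berkeley Symp. Math. Statist. Probab. **2** (1972), 583–602.

Tikhomirov A.N., *On the rate of convergence in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl. **25** (1980), 790–809.

Williams B. and Hafouta Y., *Berry–Esseen bounds for statistics of non-stationary, φ-mixing random variables*, arXiv:2604.03712 (2026).

Zhang Y. and Xia D., *Edgeworth expansions for network moments*, Ann. Statist. **50** (2022), 726–753.
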